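# One Constraint Multiplies the Dimension by the Horizon: Minimax Rates for Offline Constrained Reinforcement Learning in Lipschitz MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline constrained multi-objective RL is commonly solved by combining duality with pessimism. In tabular and linear models, this attains the statistical rate of unconstrained RL. We show that no algorithm can do the same in Lipschitz MDPs with $d$-dimensional states and horizon $H$. Given $N$ episodes that cover an optimal policy, the unconstrained problem can be solved with error $\widetilde O(N^{-1/(d+2)})$. With one linear constraint, the minimax error is $N^{-1/(dH)+o(1)}$ for all $d,H\ge2$. The lower bound holds with three actions, known costs and Slater's condition, and it allows the constraint to be violated as much as optimality. The upper bound is attained by a new multiscale algorithm. With $H^2$ objectives and one-dimensional states, accuracy $1/\mathrm{poly}(H)$ requires $2^{\Omega(H)}$ episodes, even if the behavior policy is known. Polynomially many episodes suffice if the constraints are dropped, or if every policy is covered.

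## 1 Introduction

A controller learned from logs must often minimize one cost while keeping others within a budget. Wu et al. (2021) formulated this task as an offline constrained multi-objective Markov decision process (CMOMDP). Their algorithm, PEDI, scalarizes the objectives, plans pessimistically for each scalarization, and mixes the resulting policies. In linear kernel models it has error $\widetilde O(N^{-1/2})$ as soon as the data cover an optimal policy. Their lower bound is inherited from unconstrained RL. Together with later work, this suggests that constraints leave the statistical rate unchanged.

Physical states, such as temperatures and positions, are continuous. A standard assumption for them is that costs and transitions are Lipschitz in the state. In this paper, we study offline CMOMDPs under that assumption. Three difficulties appear.

(i) Transitions can be learned only in Wasserstein distance. This suffices for the optimal scalar value function, which is Lipschitz. It does not suffice for the constraint value of a policy that switches actions between nearby states.

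(ii) The usual remedy is to randomize, so that the policy varies slowly with the state. Partial coverage pulls the other way, because staying on the data may require such switches.

(iii) Leaving the data by a small distance exposes the policy to a new Wasserstein error at the next step. This calls for more randomization, on a coarser scale.

These difficulties lead to the following question:

*If the data cover an optimal policy, can offline constrained RL be solved about as efficiently as unconstrained RL in the same model class?*

The answer is no. Our contributions are as follows.

(i) We prove that one constraint raises the sample complexity from $\widetilde O(\varepsilon^{-(d+2)})$ to at least $\varepsilon^{-dH+o(1)}$ (Theorem 2). The bound applies to every algorithm, including those that output history-dependent or mixed policies.

(ii) We propose Pessimistic Multiscale Iteration (PEMI), which attains this exponent for all $d,H\ge2$, with general convex preferences and target sets (Theorem 1).

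(iii) We show that polynomially many constraints make the problem exponentially hard at inverse-polynomial accuracy (Corollary 2 and Theorem 3).

(iv) We verify that the growth of the exponent needs both constraints and partial coverage (Proposition 1).

The table lists sample complexities, up to logarithms. The three unbolded entries are upper bounds whose prefactors are polynomial in $H$.

| | Every policy covered | An optimal policy covered |
|---|---|---|
| Unconstrained | $\varepsilon^{-(d+2)}$ | $\varepsilon^{-(d+2)}$ |
| Constrained | $\varepsilon^{-(2d+2)}$ | $\boldsymbol{\varepsilon^{-dH+o(1)}}$ **(tight, $d\ge2$)** |

### 1.1 Related works

**Constrained and multi-objective RL.** With online access, convex objectives and constraints reduce to scalar or reward-free RL (Yu et al., 2021; Zahavy et al., 2021; Miryoosefi and Jin, 2022). With a tabular simulator, one constraint costs nothing if a small violation is allowed (Vaswani et al., 2022). Offline, Chen et al. (2022) show that $I$ constraints replace the tabular factor $S$ by $\min\{SA,S+I\}$, while the rate remains $\varepsilon^{-2}$.

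Guarantees with general function approximation need more. Le et al. (2019) assume coverage of all policies. Ko et al. (2025) assume realizability of a density ratio and of the value functions of all candidate policies. They also show that realizing the optimal Lagrangian value functions can leave spurious saddle points. That obstruction concerns one formulation, whereas ours is information-theoretic.

**Offline RL.** Our analysis of pessimism follows Jin et al. (2021). The hardness results of Wang et al. (2021), Foster et al. (2022), Jia et al. (2024) and Liu et al. (2026) concern classes in which scalar learning or evaluation is already hard. Theorem 3 borrows the hidden-partition device of the last three works. Golowich and Moitra (2024) show that smoothing a policy under partial coverage loses a square root of the inherent Bellman error. Here a loss of this kind compounds at every step.

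**Lipschitz models.** Zhou et al. (2024) study model error in Wasserstein-regular MDPs, and Saldi (2019) studies finite approximations of constrained MDPs. Nearest-neighbor backups and distance penalties are established tools (Shrestha et al., 2021; Zhao and Lai, 2023). We also use two ideas from causal inference: matching estimators (Abadie and Imbens, 2006), and lower bounds from rough unknown propensities (Armstrong and Kolesár, 2021; Zeng et al., 2024). The amplification argument in Lemma 4 and the multiscale algorithm that matches it are, to our knowledge, new.

### 1.2 Notations

We write $[m]=\{1,\dots,m\}$, and $|\cdot|$ for the $\ell_\infty$ norm. All distances and Lipschitz constants refer to this norm. Vector inequalities and minima are coordinatewise. The standard basis vectors are $e_a$, and $\mathbf 1$ is the all-ones vector. We write $W_1$ for the 1-Wasserstein distance. The symbol $\lesssim$ hides factors depending only on $d$ and $H$, and $c_d$ denotes a constant depending only on $d$.

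## 2 Preliminaries

### 2.1 Lipschitz CMOMDPs

The state space is $\mathcal S=[0,1]^d$, there are $A$ actions, and the horizon is $H\ge2$. The initial state is random. (A fixed initial state is obtained by adding one dummy step.) At step $h$, action $a$ in state $s$ incurs a cost in $[0,1]^D$ with mean $c_h(s,a)$, and leads to a state drawn from $P_h(\cdot\mid s,a)$.

Policies may be randomized and history-dependent. We write $V^\pi=\mathbb E_\pi\sum_hc_h(s_h,a_h)$ and $\mathbb B_hf=c_h+P_hf$.

**Assumption 1 (Lipschitz model).** For all $h,a,s,s'$,
$$|c_h(s,a)-c_h(s',a)|\le|s-s'|,\qquad W_1\big(P_h(\cdot\mid s,a),P_h(\cdot\mid s',a)\big)\le|s-s'|.$$

Thus $\mathbb B_hf(\cdot,a)$ is $(1+L)$-Lipschitz whenever $f$ is $L$-Lipschitz.

The task is to minimize $g(V^\pi)$ subject to $V^\pi\in\mathcal W^*$. We suppose that an optimal policy $\pi^*$ exists, and define
$$\mathrm{SubOpt}(\pi)=g(V^\pi)-g(V^{\pi^*}),\qquad \mathrm{Violation}(\pi)=\mathrm{dist}(V^\pi,\mathcal W^*).$$
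Let $\mathrm{Err}(\pi)$ be the larger of the two.

**Assumption 2 (Regular task).** The function $g$ is convex, nondecreasing and 1-Lipschitz. The set $\mathcal W^*\subseteq\mathbb R^D$ is closed, convex and closed downward. For a known $\rho\ge2$, every policy satisfies
$$\mathrm{SubOpt}(\pi)\ge-\tfrac\rho2\,\mathrm{Violation}(\pi).\tag{1}$$

Wu et al. (2021, Lemma 4) obtain the Euclidean version of (1) from their geometric Slater condition. For linear constraints, (1) holds whenever $\rho/2$ is at least the $\ell_1$ norm of an optimal multiplier.

### 2.2 Offline learning

The dataset consists of $N$ independent episodes of an unknown Markov behavior policy. Such data are compliant in the sense of Wu et al. (2021).

Let $\mu_h$ and $\mu_h^\pi$ be the laws of $(s_h,a_h)$ under the behavior policy and under $\pi$. The concentrability $C^\pi$ is the least $C$ such that $\mu_h^\pi\le C\mu_h$ for every $h$. We write $C^*=C^{\pi^*}$.

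## 3 Pessimistic Multiscale Iteration (PEMI)

PEMI keeps the scalarization, coordinatewise pessimism and mixing of PEDI. Its planner smooths the policy on a grid that becomes finer by a factor $\varepsilon$ with each backward step. The first step is handled separately, by matching.

### 3.1 Scales and estimators

Suppose $N\ge3(H+2)$, and set
$$p=\max\{dH,\ d(H-1)+2\},\qquad n=\Big\lfloor\frac N{H+2}\Big\rfloor,\qquad \varepsilon=\frac1{\lfloor n^{1/p}\rfloor},\qquad k=\varepsilon^{-2},$$
$$\ell_h=\varepsilon^{H-h+1},\qquad L_h=\frac{2dH}{\ell_{h+1}},\qquad \beta=c_0\,\varepsilon\sqrt D\log(ADN).$$
Here $c_0=c_0(d,H)$ is sufficiently large. In particular, $L_h\ell_h\le\beta$.

Let $\mathcal Z_h$ be the grid of mesh $\ell_h$ in $\mathcal S$. To *round* $s$ to $\mathcal Z_h$, move each coordinate independently to an adjacent grid value, preserving its mean.

Split the data into $H+2$ batches of $n$ episodes. For $h\le H$, batch $h$ supplies its step-$h$ transitions $(s_j,a_j,c_j,s'_j)$. Let $r_h(s,a)$ be the distance from $s$ to the $k$-th nearest $s_j$ with $a_j=a$. Let $\widehat{\mathbb B}_hf(s,a)$ be the average of $c_j+f(s'_j)$ over these $k$ neighbors, with ties broken by index. If there are fewer than $k$ such samples, set $r_h=1$ and $\widehat{\mathbb B}_hf=0$.

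### 3.2 Matching at the first step

Averaging $k$ samples at the finest scale would waste a factor $\varepsilon^{-2}$. We use one sample instead, and let the noise average out over the initial state.

Fix a space-filling curve, that is, a surjection $\Phi:[0,1]\to\mathcal S$ with $|\Phi(t)-\Phi(t')|\le c_d|t-t'|^{1/d}$ (Milne, 1980). The *key* of a state $s$ is $\min\Phi^{-1}(s)$ plus an independent uniform variable on $[0,1/n]$. Write $x=(s,\text{key})$, and let $\nu$ be the law of the keyed initial state.

Batch $H+1$ supplies keyed first-step transitions. For each action $a$, the keys of the samples with action $a$ cut $[0,2]$ into right-closed intervals. An interval is *light* if its right endpoint is such a key and it contains at most $\varepsilon^2n$ keys of the whole batch.

If the key of $x$ lies in a light interval for $a$, we *match* $(x,a)$ to the sample $j$ at its right endpoint and set
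$$\Gamma(x,a)=\min\{H,\ L_1|s-s_j|\}.$$
Otherwise we set $\Gamma(x,a)=H$.

### 3.3 The algorithm

Let $\Theta$ be the set of probability vectors in $\mathbb R^D$ whose entries are multiples of $\varepsilon/D$.

**Algorithm 1 (PEMI).** Run steps 1–3 for each $\theta\in\Theta$, starting from $V_{H+1}=0$.

1. For $h=H,\dots,2$, define, for $u\in\mathcal Z_h$,
$$Q_h(s;u,a)=\min\Big\{\widehat{\mathbb B}_hV_{h+1}(u,a)+\big(L_hr_h(u,a)+L_h|s-u|+2\beta\big)\mathbf 1,\ (H-h+1)\mathbf 1\Big\}.$$
For $z\in\mathcal Z_h$, let $(u_z,a_z)$ minimize $\theta^\top Q_h(z;u,a)$. At state $s$, the policy $\pi_\theta$ rounds $s$ to $z\in\mathcal Z_h$ and plays $a_z$. Set $V_h(s)=\mathbb E_z\,Q_h(z;u_z,a_z)$.

2. Let $[s]$ be a nearest point of $\mathcal Z_2$, and set
$$R(s,a)=\theta^\top\widehat{\mathbb B}_1V_2([s],a)+2L_2r_1(s,a).$$
At the first step, $\pi_\theta$ draws a key and plays an action $a(x)$ that minimizes $R(s,a)+2\Gamma(x,a)$.

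3. If $(x,a(x))$ is matched to $j$, set $V_1(x)=c_j+V_2(s'_j)+\Gamma(x,a(x))\mathbf 1$. Otherwise set $V_1(x)=H\mathbf 1$. Let $\widehat v$ be the average of $V_1$ over the keyed initial states of batch $H+2$, and set $v_\theta=\min\{\widehat v+2\beta\mathbf 1,H\mathbf 1\}$.

4. Let $G=g+\rho\,\mathrm{dist}(\cdot,\mathcal W^*)$. Choose a distribution $\alpha$ on $\Theta$ that minimizes $G(\sum_\theta\alpha_\theta v_\theta)$. Output the mixture $\widehat\pi$ of the $\pi_\theta$ with weights $\alpha$.

The algorithm does not use $C^*$.

## 4 Theoretical results

Section 4.1 gives the upper bounds. Section 4.2 shows that the exponent of PEMI cannot be improved for $d\ge2$.

### 4.1 Upper bounds

**Theorem 1 (Suboptimality and constraint violation of PEMI).** Under Assumptions 1 and 2,
$$\mathbb E\,\mathrm{Err}(\widehat\pi)\lesssim\rho\,(C^*A+\sqrt D)\,N^{-1/p}\log(ADN).$$
Here $p=dH$ for $d\ge2$, and $p=H+1$ for $d=1$.

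*Proof.* The proof is in Appendix A. □

The next statement uses standard methods. We include it so that the comparison is made under identical assumptions.

**Proposition 1 (Two easier problems).** Let Assumption 1 hold. The following bounds are achievable up to a factor $c_d\,\mathrm{poly}(H)\log(ADN)$.

(i) With one scalar cost, $\mathbb E\,V^{\widehat\pi}-V^\pi\le C^\pi A\,N^{-1/(d+2)}$ for every policy $\pi$.

(ii) If Assumption 2 holds and $C^\pi\le C$ for all $\pi$, then $\mathbb E\,\mathrm{Err}(\widehat\pi)\le\rho(CA+\sqrt D)N^{-1/(2d+2)}$.

*Proof.* The proof is in Appendix C. □

### 4.2 Lower bounds

The hard instances have $m$ objectives and $m+1$ actions. The task is
$$\text{minimize }V^{\pi,1}\quad\text{subject to}\quad V^{\pi,b}\le H/m\quad(b=2,\dots,m),\tag{2}$$
where superscripts index coordinates. For $m=2$, this is a CMDP with one constraint. We consider two values of $m$. For an integer $q\ge1$, put
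$$B=\begin{cases}3^H,&m=2,\\3H^2,&m=H^2,\end{cases}\qquad K=80\,d\,m^2B\,8^q.$$

**Theorem 2 (Information-theoretic lower bound).** Let $d\ge1$, $H\ge2$ and $0<\varepsilon\le1/K$. There is a finite family of models and behavior policies for task (2) with the following properties.

- All members share the same known costs and initial distribution.
- Assumptions 1 and 2 hold with $\rho=2(m-1)$, and $C^*\le3$.
- A policy of concentrability at most $2m$ meets every constraint with margin $1/(2m)$.

Any algorithm with $\mathbb E\,\mathrm{Err}(\widehat\pi)\le\varepsilon$ on every member requires
$$N^{q+1}\ge\varepsilon\,(K\varepsilon)^{-dHq}.\tag{3}$$

*Proof.* The full proof is in Appendix B. We outline its two steps for $m=2$.

*First step: amplification.* Each step $h\ge2$ has two states, at distance about $\varepsilon^{H-h+1}$. The log uses one action at the first state and another action at the second. Call any other choice a *deviation*.

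At the last step, a deviation is directly costly. At an earlier step, it allows an unseen change of order $\varepsilon$ in the probabilities of the next two states. A policy that follows the log afterward passes this change on to its constraint value. By backward induction, an accurate policy rarely deviates at any step. It is therefore sensitive to a Wasserstein error of order $\varepsilon^H$ in the first transition.

*Second step: hiding that error.* We let the sign of the error vary over about $\varepsilon^{-dH}$ cubes, in a way that is correlated with the unknown behavior policy. The data reveal nothing about its average unless some cube receives more than $q$ episodes. □

**Corollary 1 (Minimax rate).** Fix $d,H\ge2$, $A\ge3$, $D\ge2$, $C\ge3$ and $\rho\ge2$. Consider all instances satisfying Assumptions 1 and 2 with at most $A$ actions, at most $D$ objectives and $C^*\le C$. There is a constant $c$ such that, for all large $N$,
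$$N^{-1/(dH)}e^{-c\sqrt{\log N}}\le\inf_{\widehat\pi}\ \sup\ \mathbb E\,\mathrm{Err}(\widehat\pi)\le c\,N^{-1/(dH)}\log N.$$
The lower bound also holds for $d=1$.

*Proof.* The upper bound is Theorem 1. Suppose an algorithm has worst-case error at most $\varepsilon$, and take $m=2$. Either $K\varepsilon>1$, or (3) gives $(K\varepsilon)^{dHq-1}\ge K^{-1}N^{-(q+1)}$. In both cases,
$$\varepsilon\ge K^{-2}N^{-(q+1)/(dHq-1)}\ge K^{-2}N^{-1/(dH)-3/(2q)}.$$
Choose $q=\lceil\sqrt{\log N}\rceil$. □

**Corollary 2 (No polynomial sample complexity).** Let $d=1$.

(i) With $H^2$ objectives, accuracy $\varepsilon=1/(7680H^6)$ requires $N\ge2^H\sqrt\varepsilon$.

(ii) With one constraint, accuracy $\varepsilon=(2560\cdot3^H)^{-2}$ requires $N\ge\varepsilon^{-(H-2)/4}$, which is $\varepsilon^{-\Omega(\log(1/\varepsilon))}$ as $H\to\infty$.

*Proof.* Apply (3) with $q=1$, taking $\varepsilon=1/(4K)$ in (i) and $\varepsilon=K^{-2}$ in (ii). □

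The exponential bound does not depend on hiding the behavior policy.

**Theorem 3 (Known behavior policy).** Let $d=1$ and $m=H^2$. There is a family of instances of task (2) with horizon $2H$, known costs and one known behavior policy, on which Assumptions 1 and 2 hold with $\rho=2(m-1)$ and $C^*\le5$. Expected error at most $1/(7680H^6)$ on every member requires $N+1\ge2^H/\mathrm{poly}(H)$.

*Proof.* The proof is in Appendix B.4. □

These bounds are consistent with the general theorem of Wu et al. (2021), which takes an uncertainty quantifier as input. They imply that no valid quantifier can make that theorem polynomial on this class. With Proposition 1, they also rule out a general reduction from offline constrained RL to offline scalar RL with polynomial sample overhead under single-policy coverage.

## 5 Conclusion

In Lipschitz MDPs with $d,H\ge2$, one constraint changes the sample complexity exponent of offline RL under single-policy coverage to $dH$. The cause is a conflict, repeated at each step, between staying on the data and keeping the constraint value predictable.

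Three questions remain open here. For $d=1$, we locate the exponent only between $H$ and $H+1$. With a known behavior policy, we prove exponential hardness but do not determine the exponent at a fixed horizon. With one constraint, we prove superpolynomial hardness but not exponential hardness at accuracy $1/\mathrm{poly}(H)$.

## A Proof of Theorem 1

### A.1 Supporting lemmas

**Lemma 1 (Nearest neighbors).**

(a) The function $r_h(\cdot,a)$ is 1-Lipschitz, and $\mathbb E\int r_h\,d\mu_h\le c_dA(k/n)^{1/d}\log n$.

(b) Let $f:\mathcal S\to[0,H-h]^D$ be independent of batch $h$, and let $\theta$ be a probability vector. Suppose that $\psi=\theta^\top\mathbb B_hf$ satisfies $|\psi(s,a)-\psi(s',a)|\le L|s-s'|+\zeta$, where $L\ge H-h+1$. Then, for fixed $(s,a)$,
$$|\theta^\top\widehat{\mathbb B}_hf(s,a)-\psi(s,a)|\le Lr_h(s,a)+\zeta+\beta$$
except with probability $2\exp(-2k\beta^2/H^2)$.

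*Proof.* (a) The first claim follows from the triangle inequality. For $t\le1$, partition $\mathcal S$ into at most $(2/t)^d$ cubes of side at most $t$. If a cube-action pair has mass $y>0$ and receives $X$ samples, then
$$\Pr(X<k)\le k\,\mathbb E\frac1{X+1}\le\frac k{ny}.$$
Hence $\mathbb E\,\mu_h\{r_h>t\}\le A(2/t)^dk/n$. Integrate this over $t\in[(k/n)^{1/d},1]$, and use the bound 1 for smaller $t$.

(b) Condition on $f$ and on the sampled states and actions. If $k$ neighbors exist, their summands are independent, lie in $[0,H]$, and have means within $Lr_h+\zeta$ of $\psi(s,a)$. Hoeffding's inequality applies. Otherwise the error is at most $H-h+1\le Lr_h$. □

In the next lemma, $\mu_1$ is extended to $(x,a)$ by drawing the key.

**Lemma 2 (Matching).** With probability at least $1-2/n$, every light interval has $\nu$-mass at most $3\varepsilon^2\log n$, and
$$\int\Gamma\,d\mu_1\lesssim A\big(L_1n^{-1/d}+\varepsilon^{-2}/n\big)\log n.$$

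*Proof.* Put $\delta=3(\log n)/n$. If $n$ points are drawn independently from an atomless law on the line, they leave a gap of mass greater than $\delta$ with probability at most $(n+1)e^{-n\delta}\le1/n$. Apply this to the keys, and to the pairs (action, key) in lexicographic order.

A light interval consists of at most $\varepsilon^2n$ gaps of the first kind, which proves the first claim. For every interval $I$ of action $a$, the set $I\times\{a\}$ lies in one gap of the second kind, so it has $\mu_1$-mass at most $\delta$.

At most $A(1+\varepsilon^{-2})$ intervals are not light. They contribute at most $2HA\varepsilon^{-2}\delta$ to the integral.

On a light interval $I$, we have $|s-s_j|\le c_d(|I|+1/n)^{1/d}$. There are at most $n$ light intervals, and $\sum_I(|I|+1/n)\le3A$. By Jensen's inequality, they contribute at most $L_1\delta\,c_d\,n(3A/n)^{1/d}$. □

**Lemma 3 (Mixing).** Suppose that, for every $\theta\in\Theta$,
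$$V^{\pi_\theta}\le v_\theta\le H\mathbf 1,\qquad \theta^\top v_\theta\le\theta^\top V^{\pi^*}+\mathcal U,\tag{4}$$
where $\mathcal U\ge0$. Then step 4 gives $\mathrm{Err}(\widehat\pi)\le(1+\rho)(\mathcal U+H\varepsilon)$.

*Proof.* Every probability vector $\theta$ is within $\ell_1$ distance $\varepsilon$ of some $\theta'\in\Theta$. Thus $\theta^\top(v_{\theta'}-V^{\pi^*})\le\mathcal U+H\varepsilon$. By the minimax theorem, some mixture of the $v_\theta$ is at most $V^{\pi^*}+(\mathcal U+H\varepsilon)\mathbf 1$.

The function $G$ is $(1+\rho)$-Lipschitz. It is nondecreasing because $g$ is, and because $\mathcal W^*$ is closed downward. Since $V^{\widehat\pi}\le\sum_\theta\alpha_\theta v_\theta$, we obtain
$$\mathrm{SubOpt}(\widehat\pi)+\rho\,\mathrm{Violation}(\widehat\pi)\le(1+\rho)(\mathcal U+H\varepsilon).$$
This bounds the suboptimality. Together with (1) and $\rho\ge2$, it also bounds the violation. □

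### A.2 Proof of the theorem

**Regularity.** For $2\le h\le H$, each coordinate of $V_h$ is the multilinear interpolation of a $[0,H]$-valued function on $\mathcal Z_h$. It is therefore $dH/\ell_h$-Lipschitz. Hence $\mathbb B_hV_{h+1}$ is $L_h$-Lipschitz for every $h\in[H]$.

The scalarization is more regular. The function $F(s)=\min_{u,a}\theta^\top Q_2(s;u,a)$ is $L_2$-Lipschitz, and $|\theta^\top V_2-F|\le L_2\ell_2\le\beta$. So $\psi=\theta^\top\mathbb B_1V_2$ satisfies
$$|\psi(s,a)-\psi(s',a)|\le2L_2|s-s'|+2\beta.\tag{5}$$

**The good event.** Define $\overline V_1$ like $V_1$, with $c_j+V_2(s'_j)$ replaced by $\mathbb B_1V_2(s_j,a_j)$. Let $\mathcal E$ be the event that the conclusions of Lemma 2 hold and that, for every $\theta\in\Theta$ and every action $a$,
$$|(\widehat{\mathbb B}_h-\mathbb B_h)V_{h+1}(u,a)|\le L_hr_h(u,a)+\beta\qquad(h\ge2,\ u\in\mathcal Z_h),\tag{6}$$
$$|\theta^\top\widehat{\mathbb B}_1V_2(u,a)-\psi(u,a)|\le2L_2r_1(u,a)+3\beta\qquad(u\in\mathcal Z_2),\tag{7}$$
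$$\Big|\int(V_1-\overline V_1)\,d\nu\Big|\le\beta,\qquad\Big|\widehat v-\int V_1\,d\nu\Big|\le\beta.\tag{8}$$

Since $V_{h+1}$ uses only batches $h+1,\dots,H$, Lemma 1(b) applies to (6) and (7).

For the first part of (8), condition on batches $1,\dots,H$ and on the states, keys and actions of batch $H+1$. This fixes $V_2$ and $a(\cdot)$. The integral is then a weighted sum of independent centered variables, each with range of length at most $H$ in every coordinate. The weights sum to at most 1. On the event of Lemma 2, each weight is at most $3\varepsilon^2\log n$. Hoeffding's inequality gives failure probability at most $2\exp(-2\beta^2/(3H^2\varepsilon^2\log n))$ per coordinate.

The second part of (8) follows from Hoeffding's inequality for batch $H+2$, since $n\ge\varepsilon^{-2}$. The logarithm of the total number of inequalities is $\lesssim D\log(ADN)$. Thus $\Pr(\mathcal E)\ge1-3/n$ for large $c_0$. We now work on $\mathcal E$.

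**Steps $h\ge2$.** If $s$ is rounded to $z$, then $L_h|s-z|\le\beta$. By (6), $Q_h(z;u,a)\ge\mathbb B_hV_{h+1}(s,a)$ for all $u$ and $a$. By backward induction, $V_2$ dominates the true step-2 value function of $\pi_\theta$.

Choosing $u=z$ in the minimization gives, for every $a$,
$$\theta^\top V_h(s)\le\theta^\top\mathbb B_hV_{h+1}(s,a)+2L_hr_h(s,a)+6\beta.\tag{9}$$

**Step 1.** By the definition of $\Gamma$,
$$\mathbb B_1V_2(s,a(x))\le\overline V_1(x)\le\mathbb B_1V_2(s,a(x))+2\Gamma(x,a(x))\mathbf 1.$$
With (8), the left inequality gives $V^{\pi_\theta}\le v_\theta$. By (5) and (7),
$$\psi-9\beta\le R\le\psi+4L_2r_1+9\beta.$$
All policies share the initial law $\nu$. Therefore
$$\theta^\top v_\theta\le\int\min_a(R+2\Gamma)\,d\nu+13\beta\le\mathbb E_{\pi^*}\big[\psi+4L_2r_1+2\Gamma\big]+22\beta.$$
Now telescope (9) along $\pi^*$, using $L_h\le L_2$ for $h\ge2$. This proves (4) with
$$\mathcal U=C^*\Big(2\int\Gamma\,d\mu_1+4L_2\sum_{h=1}^H\int r_h\,d\mu_h\Big)+22H\beta.$$

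**The rate.** Since $n\ge\varepsilon^{-p}$ and $p\ge3$,
$$L_1n^{-1/d}\lesssim\varepsilon,\qquad L_2(k/n)^{1/d}\lesssim\varepsilon,\qquad\varepsilon^{-2}/n\le\varepsilon.$$
Lemmas 1 and 2 give $\mathbb E[\mathcal U\,\mathbb 1_{\mathcal E}]\lesssim(C^*A+\sqrt D)\,\varepsilon\log(ADN)$. Apply Lemma 3 on $\mathcal E$, and the bound $\mathrm{Err}\le H$ off $\mathcal E$. Finally, $\varepsilon\lesssim N^{-1/p}$. □

## B Proofs of the lower bounds

### B.1 The instances

Set
$$\eta=20mB8^q\varepsilon,\qquad\tau=m\eta=\frac{K\varepsilon}{4d}\le\frac1{4d},\qquad w_h=\eta\,\tau^{H-h}.$$

**States.** The initial state is uniform on $\mathcal S$. For $2\le h\le H$ and $b\in[m]$, let $x_{h,b}=(bw_h,0,\dots,0)$, and let $\mathsf U_h$ be the uniform law on these $m$ points. The state at step $h\ge2$ will be $x_{h,z_h}$ for some label $z_h\in[m]$.

**Costs.** The actions are $0,1,\dots,m$. Action 0 costs $\mathbf 1$. Action $a\in[m]$ costs $e_a$ at steps $h<H$. At step $H$, it costs
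$$e_a+\min\{\eta,|s-x_{H,a}|\}(\mathbf 1-e_a).$$

**Deviations.** For $h\ge2$, let $\phi_h(s,0)=1$ and $\phi_h(s,a)=\min\{1,|s-x_{h,a}|/w_h\}$ for $a\in[m]$. Define
$$\Delta_1=\mathbb 1\{a_1=0\},\qquad\Delta_h=\mathbb 1\{a_h\ne z_h\}=\phi_h(s_h,a_h)\quad(h\ge2).$$

**Transitions.** A *mark* is a $(1/w_1)$-Lipschitz function $f:\mathcal S\to[-1,1]$. Write $\bar f=\int f$. The model $M_f$ has
$$P_1(\cdot\mid s,a)=\mathsf U_2+\eta f(s)\mathbb 1\{a\ne0\}(\delta_{x_{2,1}}-\mathsf U_2),\qquad P_h=\mathsf U_{h+1}\quad(2\le h<H).$$
The last transition goes to a fixed state. For $2\le h<H$ and $b\in[m]$, the model $M_{f,h,b}$ differs from $M_f$ only in
$$P_h(\cdot\mid s,a)=\mathsf U_{h+1}+\eta\,\phi_h(s,a)(\delta_{x_{h+1,b}}-\mathsf U_{h+1}).$$

Each of these kernels has density in $[1-\tau,1+\tau]$ with respect to the uniform law, so it is a probability kernel. By Kantorovich duality, changing the coefficient of $\delta_{x_{h+1,b}}-\mathsf U_{h+1}$ by $t$ moves the law by at most $|t|\,mw_{h+1}$ in $W_1$. Since $\eta mw_{h+1}=w_h$, Assumption 1 holds.

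**The optimum.** At the first step, let $\pi^*$ play $a\in[m]$ with probability $1/m-\eta\bar f(\mathbb 1\{a=1\}-1/m)$. Afterward, let it play $a_h=z_h$. The first action cancels the bias of $z_2$. So $V^{\pi^*}=(H/m)\mathbf 1$ in $M_f$ and in every $M_{f,h,b}$.

The coordinates of any value vector sum to at least $H$. Hence $\pi^*$ is optimal for (2), inequality (1) holds with $\rho=2(m-1)$, and
$$\mathrm{Err}(\pi)=\max_{b\in[m]}V^{\pi,b}-H/m.\tag{10}$$

**Behavior policies.** At the first step, the behavior policy plays a uniform action from $[m]$ with probability $u(s)\in[1/2,1]$, and action 0 otherwise. Afterward it plays $a_h=z_h$. Thus $C^*\le2(1+\tau)\le3$.

The policy that plays $a_1=1$ and then $a_h=z_h$ has concentrability at most $2m$. It meets every constraint with margin at least $(1-\eta)/m\ge1/(2m)$.

The behavior policy never deviates at steps $h\ge2$. Therefore the dataset has the same law in $M_f$ and in every $M_{f,h,b}$.

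### B.2 The amplification lemma

Let $\mathsf v(\pi)$ denote the first coordinate of the value of $\pi$ in $M_0$, the model with $f\equiv0$.

**Lemma 4 (Amplification).** If $\mathrm{Err}(\pi)\le\varepsilon$ in $M_f$ and in every $M_{f,h,b}$, then
$$\big|\mathsf v(\pi)-H/m+\eta(1-1/m)\bar f\big|\le3mB\varepsilon.$$

An accurate policy thus reveals $\bar f$, although $f$ moves the first transition by at most $w_1$ in $W_1$.

*Proof.* Expectations refer to $\pi$ in $M_f$ unless marked otherwise. Write $c_i$ for the realized cost at step $i$, and $Y=\sum_ic_i$. A bar over a vector denotes the average of its coordinates. Put $p_h=\mathbb E\Delta_h$ and $\gamma=\varepsilon/\eta$. We first show that
$$\sum_{h=1}^Hp_h\le B\gamma.\tag{11}$$

By the definition of the costs, $\overline Y-H/m\ge(1-1/m)(\Delta_1+\eta\Delta_H)$. By (10), $\mathbb E\overline Y\le H/m+\varepsilon$. Hence
$$p_1\le2\varepsilon\le\gamma,\qquad p_H\le2\gamma.$$

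Now fix $2\le h<H$. The trajectory law in $M_{f,h,b}$ has density $1+\eta\Delta_h(m\mathbb 1\{z_{h+1}=b\}-1)$ with respect to the law in $M_f$. In $M_{f,h,b}$, coordinate $b$ of the value is at most $H/m+\varepsilon$. Averaging these inequalities over $b$ gives
$$\mathbb E\overline Y+\eta\,\mathbb E\big[\Delta_h(Y^{z_{h+1}}-\overline Y)\big]\le H/m+\varepsilon.$$
The label $z_{h+1}$ is uniform given the past, so the costs up to step $h$ contribute zero to the second expectation. Since $\overline Y\ge H/m$,
$$\sum_{i>h}\mathbb E\big[\Delta_h(c_i^{z_{h+1}}-\bar c_i)\big]\le\gamma.\tag{12}$$

*Case $m=2$.* The vector $c_i-e_{z_i}$ has entries in $[-1,1]$ and vanishes unless $\Delta_i=1$. Replacing $c_i$ by $e_{z_i}$ therefore changes the $i$-th term of (12) by at most $p_i$. After the replacement, the term $i=h+1$ equals $p_h/2$ and the later terms vanish. Thus
$$p_h\le2\gamma+2\sum_{i>h}p_i.$$
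Backward induction gives $\sum_{i\ge h}p_i\le(3^{H-h+1}-1)\gamma$ for $h\ge2$. This proves (11).

*Case $m=H^2$.* Costs are nonnegative, and $c_{h+1}^{z_{h+1}}\ge1-\Delta_{h+1}$. Also $\sum_{i>h}\bar c_i\le\overline Y$, and $\mathbb E[\Delta_h\overline Y]\le p_hH/m+\varepsilon$. So the left side of (12) is at least $p_h-p_{h+1}-p_h/H-\varepsilon$. Consequently,
$$(1-1/H)\,p_h\le p_{h+1}+2\gamma.$$
Since $(1-1/H)^{-(H-1)}\le e$, we get $p_h\le2e(H-h+1)\gamma$ for $h\ge2$. Summing proves (11).

It remains to compare $M_f$ with $M_0$. Put $\xi=m\mathbb 1\{z_2=1\}-1$. The density of the trajectory law in $M_f$ with respect to the law in $M_0$ is $1+\eta f(s_1)(1-\Delta_1)\xi$, which is at least $1/2$. Writing $\mathbb E_0$ for expectation in $M_0$, we have $\mathbb E_0\Delta_i\le2p_i$ and
$$\mathbb EY^1-\mathsf v(\pi)=\eta\,\mathbb E_0\Big[f(s_1)(1-\Delta_1)\,\xi\sum_{i\ge2}c_i^1\Big].$$
Replacing each $c_i$ by $e_{z_i}$ changes the right side by at most $2m\eta\sum_{i\ge2}p_i$. The result is $\eta(1-1/m)\mathbb E_0[f(s_1)(1-\Delta_1)]$, which is within $\eta p_1$ of $\eta(1-1/m)\bar f$. By (11),
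$$\big|\mathbb EY^1-\mathsf v(\pi)-\eta(1-1/m)\bar f\big|\le2mB\varepsilon.$$
Finally, (10) and $\overline Y\ge H/m$ give $|\mathbb EY^1-H/m|\le(m-1)\varepsilon$. □

### B.3 Proof of Theorem 2

**Cubes.** Partition $\mathcal S$ into $J^d$ equal cubes, where $J=\lfloor1/(4dw_1)\rfloor$. Since $w_1\le\tau^H/2$,
$$J\ge\frac1{4d\tau^H}\ge(4d\tau)^{-H}=(K\varepsilon)^{-H}.\tag{13}$$
Let $\phi(s)=\min\{1,\mathrm{dist}(s,\text{boundary of its cube})/w_1\}$. Then $\int\phi\ge(1-2Jw_1)^d\ge1/2$. If $\sigma(s)\in\{\pm1\}$ is constant on cubes, then $f=\sigma\phi$ is a mark.

**Two priors.** For $i=0,\dots,q$, set
$$u_i=\frac{q+i}{2q},\qquad\lambda_i=\prod_{j\ne i}\frac{u_j}{u_j-u_i}.$$
By Lagrange interpolation, $\sum_i\lambda_iO(u_i)=O(0)$ for every polynomial $O$ of degree at most $q$. Moreover,
$$\Lambda:=\sum_i|\lambda_i|\le\sum_i\frac{(2q)!}{q!\,i!\,(q-i)!}=\binom{2q}q2^q\le8^q.$$
Under the prior $\Pi_\pm$, each cube independently draws an index $i$ with probability $|\lambda_i|/\Lambda$. On that cube, we set $u=u_i$ and $\sigma=\pm\,\mathrm{sign}(\lambda_i)$. Since $\sum_i\lambda_i=1$,
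$$\mathbb E_+\bar f-\mathbb E_-\bar f=\frac2\Lambda\int\phi\ge8^{-q}.\tag{14}$$
The family consists of all the resulting behavior policies, each paired with its models $M_f$ and $M_{f,h,b}$.

**The datasets are close.** Condition on the $N$ initial states. An episode depends on $(u,\sigma)$ only through the likelihood of $(a_1,z_2)$, which is
$$\frac{1-u}m\quad\text{if }a_1=0,\qquad\frac{u\,(1+\eta\sigma\phi(s_1)\xi)}{m^2}\quad\text{otherwise}.$$
Suppose a cube contains at most $q$ episodes. Since $\sigma^2=1$, their joint likelihood has the form $E(u)+\sigma O(u)$, for polynomials $E$ and $O$ of degree at most $q$. Every factor $\sigma$ comes with a factor $u$, so $O(0)=0$. Hence $\mathbb E_\pm[\sigma O(u)]=\pm O(0)/\Lambda=0$, and the averaged likelihood is the same under both priors.

The cubes are independent. So the total variation distance $\mathrm{TV}$ between the two laws of the dataset is at most the probability that some cube receives at least $q+1$ episodes. This gives
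$$\mathrm{TV}\le N^{q+1}J^{-dq}.\tag{15}$$

**An accurate algorithm separates them.** Fix $(u,\sigma)$. Let $\pi$ be the mixed policy that draws a dataset and then follows $\widehat\pi$. This is the same policy in $M_f$ and in every $M_{f,h,b}$. By convexity of (10), its error is at most $\varepsilon$ in each of these models. Apply Lemma 4, average over the priors, and use (14):
$$\mathbb E_-\mathsf v(\widehat\pi)-\mathbb E_+\mathsf v(\widehat\pi)\ge\tfrac12\eta\,8^{-q}-6mB\varepsilon=4mB\varepsilon\ge H\varepsilon.$$
The statistic $\mathsf v(\widehat\pi)$ lies in $[0,H]$, so $\mathrm{TV}\ge\varepsilon$. Together with (13) and (15), this proves (3). □

### B.4 Proof of Theorem 3

Use Appendix B.1 with $q=1$ and $\varepsilon=1/(4K)$, and prepend $H$ steps, called the *prefix*. At the prefix steps and at step 1, the state lies in $\{w_1,2w_1,\dots,2Jw_1\}$. Here $J\ge4^H$ is as in (13).

Group these points into $J$ adjacent pairs. Independently for each step and pair, give one of the two points the sign $+$ and the other the sign $-$, uniformly at random. The initial state is uniform on the points with sign $\sigma_0$, where $\sigma_0\in\{\pm1\}$ is unknown.

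In the prefix, a nonzero action costs nothing and leads to a uniform point with the current sign. Action 0 costs $\mathbf 1$ and leads to a uniform point of either sign. At step 1, the mark $f$ is half the sign. Extend the kernels and the mark by linear interpolation between grid points, and by constants outside the grid. The uniform laws on the two signs are within $w_1$ in $W_1$, so Assumption 1 holds.

In the prefix and at step 1, the behavior policy plays 0 with probability $1/2$, and a uniform nonzero action otherwise. Afterward it plays $a_h=z_h$. The optimal policy plays uniform nonzero actions in the prefix, and then acts as in Appendix B.1 with $\bar f=\sigma_0/2$. Up to step 1, the logged state has sign $\sigma_0$ with probability at least $1/2$. Hence $C^*\le4(1+\tau)\le5$.

Let $M_0$ have the same prefix and zero mark. Lemma 4 holds with $\bar f=\sigma_0/2$, provided $p_1$ now denotes the probability of playing 0 at or before step 1. Indeed, that event still costs $\mathbf 1$, so $p_1\le2\varepsilon$. The proof of (11) is unchanged. Also $\mathbb E_0[f(s_1)\mathbb 1\{a_1\ne0\}]$ is within $p_1$ of $\sigma_0/2$.

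Consider the experiment that consists of the dataset and one further episode of $\widehat\pi$ in $M_0$. By Lemma 4, the mean of $Y^1$ in that episode differs between $\sigma_0=1$ and $\sigma_0=-1$ by at least $\eta/2-6mB\varepsilon\ge2H\varepsilon$. Since $Y^1\in[0,2H]$, the two experiments are at total variation distance at least $\varepsilon$.

On the other hand, the indices of the visited pairs are independent and uniform under any policy. Condition on no two episodes visiting the same pair at the same step. Each observed position within a pair is then a fresh fair coin, independent of the sign. So $\sigma_0$ affects the observations only through $z_2$ in logged episodes that never play 0 in the prefix. Therefore
$$\varepsilon\le(H+1)(N+1)^24^{-H}+N2^{-H},$$
which proves the claim. □

## C Proof of Proposition 1

Use $2H+1$ batches of size $n=\lfloor N/(2H+1)\rfloor$. We may assume $n\ge3$. Set $k=\varepsilon^{-2}$ and $\beta=c_dH\varepsilon\sqrt{D\log(ADN)}$, where $\varepsilon$ is chosen below. Let $\mathcal Z$ be the grid of mesh $\varepsilon^2$. For a scalar cost and $L\ge H-h+1$, define
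$$\mathcal T_h^Lf(s,a)=\min\Big\{H-h+1,\ \min_{u\in\mathcal Z}\big[\widehat{\mathbb B}_hf(u,a)+L\,r_h(u,a)+L|s-u|+\beta\big]\Big\}.$$
This function is $L$-Lipschitz in $s$. Suppose that $f$ is independent of the batch and that $\mathbb B_hf$ is $L$-Lipschitz. Lemma 1(b) then gives
$$0\le\mathcal T_h^Lf-\mathbb B_hf\le2L(r_h+2\varepsilon^2)+2\beta.\tag{16}$$
With probability at least $1-1/n$, this holds for all the uses below, and the initial-state averages in (ii) are accurate to within $\beta$. Off this event, the error is at most $H$.

(i) Take $\varepsilon=1/\lfloor n^{1/(d+2)}\rfloor$. Starting from $V_{H+1}=0$, set $Q_h=\mathcal T_h^{H-h+1}V_{h+1}$ and $V_h=\min_aQ_h$. The Lipschitz condition holds by induction. By the left inequality in (16), the greedy policy has value at most $\mathbb EV_1(s_1)$. Telescoping the right inequality along $\pi$ gives
$$\mathbb EV_1(s_1)-V^\pi\le\sum_h\Big(2HC^\pi\int r_h\,d\mu_h+4H\varepsilon^2+2\beta\Big).$$
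By Lemma 1(a), each integral has mean at most $c_dA\varepsilon\log n$.

(ii) Take $\varepsilon=1/\lfloor n^{1/(2d+2)}\rfloor$. For each $\theta\in\Theta$, compute $Q_h$ as in (i) for the cost $\theta^\top c$. Let $\pi_\theta(a\mid s)$ at step $h$ be proportional to $\exp(-Q_h(s,a)/\varepsilon)$. This adds at most $H\varepsilon\log A$ to the bound in (i). The action distribution is $(2H/\varepsilon)$-Lipschitz in $s$, measured in $\ell_1$.

Evaluate each cost coordinate on $H$ fresh batches by
$$\widetilde Q_h=\mathcal T_h^{L}\widetilde V_{h+1},\qquad\widetilde V_h(s)=\sum_a\pi_\theta(a\mid s)\widetilde Q_h(s,a),\qquad L=3H^2(H-h+1)/\varepsilon.$$
The Lipschitz condition again holds by induction. To obtain $v_\theta$, average $\widetilde V_1$ over the last batch, add $\beta$, and truncate at $H$. Telescoping (16) along $\pi_\theta$, which is covered, gives
$$0\le v_\theta-V^{\pi_\theta}\le\sum_h\Big(\frac{6H^3}\varepsilon\Big(C\int r_h\,d\mu_h+2\varepsilon^2\Big)+4\beta\Big)\mathbf 1.$$
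Each integral now has mean at most $c_dA\varepsilon^2\log n$. Thus (4) holds with a quantity $\mathcal U$ that does not depend on $\theta$ and has mean at most $c_d\,\mathrm{poly}(H)(CA+\sqrt D)\,\varepsilon\log(ADN)$. Lemma 3 completes the proof. □
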